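\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rbar}{{\bar r}}
\newcommand{\Cova}{\widehat{\mathrm{Cov}}_a}

\title{\bf Conditional screening without sparsity or marginal signal conditions under random factor loadings}
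\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Screening covariates one at a time is fast, but its guarantees usually assume that every important covariate has a marginal signal. We prove that latent factors create such signals. We study a linear factor model with Gaussian idiosyncratic terms, whose loadings contain a Gaussian perturbation independent of the regression function. One factor is enough. The regression function is any bounded function that is Lipschitz in the maximum norm, and it may involve all $d$ covariates through interactions of any order. Our main tool is a dimension-free inequality: with high probability over the loadings, the loss from discarding any set of covariates is controlled by their average partial derivatives given the factors. Suppose that the idiosyncratic terms are independent, a diversified projection is available, and the sample size $n$ is polynomially related to $d$. One pass of conditional screening then retains at most $n^{1/4}$ covariates, none of them irrelevant, and loses $O\{(\log\log n/\log n)^{\beta/2}\}$ in $L_2$ for functions with $\beta$ bounded derivatives. This rate cannot be improved by screening groups of any fixed size or by polynomially many statistical queries. Without factors, neither approach is uniformly consistent. An iterated procedure handles any well-conditioned idiosyncratic covariance. In this model, bounded ReLU networks with bounded weight norms, of any width and depth, can therefore be learned to any fixed accuracy from $\mathrm{polylog}(d)$ observations in time $d\,\mathrm{polylog}(d)$.
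\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background}
\label{sec:background}

Sure independence screening \citep{FanLv2008} examines each of $d$ covariates separately and discards those that seem unrelated to the response. Its cost is linear in $d$. The idea has been extended to non-parametric measures of association \citep{FanFengSong2011,LiZhongZhu2012}, to conditioning on known variables \citep{Barut2016,FanMaDai2014,LiuLiWu2014}, and to covariates driven by latent factors \citep{Wang2012,Xu2026}. The sure screening theorems in these papers share an assumption: each important covariate must have a sufficiently large signal in the statistic being screened. The assumption excludes simple examples. If the covariates are independent and standard normal and $Y=\sin X_1\sin X_2$, then $\EE[Y|X_j]=0$ for every $j$. Interactions of this kind among many variables are continuous analogues of sparse parities, for which no method is known whose exponent in $d$ stays bounded as the order grows \citep{Blum1994,MOS2004}.

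High-dimensional covariates are often far from independent, and a factor model $X=BF+u$ is a standard description of their dependence. \citet{FanGu2024} obtained fast rates for neural network regression on the factors and a sparse set of covariates, using the global solution of a non-convex program. To supply a screening step, \citet{FanWangZhao2024} proposed to test, for each $j$,
\begin{equation}
\label{eq:H0}
H_{0j}:\quad \EE[Y|F,X_j]=\EE[Y|F].
\end{equation}
They derived the null distribution of a test built on the derivative of $\EE[Y|F,X_j]$ in $X_j$, and established its power under a signal condition. Their theory concerns this working regression. It does not say what is lost in the full regression $\EE[Y|F,X]$ when the covariates that satisfy \eqref{eq:H0}, exactly or approximately, are removed. That loss determines whether screening is safe, and it is the subject of this paper.

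Conditioning on the factors is usually motivated as a way to remove spurious correlation. When done non-parametrically, it has a second effect. In the example above, let $X_j=b_jF+u_j$ with independent standard normal $u_j$. Then
\[
\mathrm{Cov}(Y,X_1|F)=e^{-1}\cos(b_1F)\sin(b_2F).
\]
The factor moves $X_2$ away from the point at which the interaction cancels, and $X_1$ becomes visible on its own. We show that, for randomly perturbed loadings, this happens to every Lipschitz regression function, at all coordinates simultaneously.

The benefit of a random change in the input law is known from smoothed analysis in learning theory, and we take that idea from there. \citet{KST2009} used it for decision trees and related Boolean functions under perturbed product distributions. \citet{ArpeMossel2010} studied sparse Boolean functions observed under several biases, and \citet{ChandrasekaranKlivans2025} studied them under perturbed Markov random fields. \citet{Mousavi2023} showed that a covariance spike aligned with the index helps in single-index models. The closest work is that of \citet{CMM2025}. They prove that a random mean shift produces a non-negligible first-order coefficient in Gaussian single-index models and in Boolean functions of boundedly many variables. They also note that their estimate extends to any fixed direction of a multi-index model. Our regression functions need not have any exact low-dimensional representation. We must therefore control $d$ coordinates at once, including the combined effect of many weak ones, and we must do so for a shift that is unobserved and changes with each observation.

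\subsection{Our method and contribution}
\label{sec:contribution}

We assume that $u$ is Gaussian with a well-conditioned covariance matrix and that $F$ has a bounded density on a bounded set. The loading matrix is an arbitrary matrix with bounded rows plus a Gaussian perturbation. The regression function $m(F,X)$ is bounded, Lipschitz in the maximum norm of $X$, and chosen independently of that perturbation. Our statistics are covariances between $Y$ and $X_j$, computed locally in a diversified projection of $X$. The contributions are as follows.
\begin{enumerate}[label=\arabic*)]
\item Theorem~\ref{thm:population} bounds the loss from discarding any set of covariates in terms of the signals $\EE[\partial_jm|F]$ of those covariates. The bound does not depend on $d$ or on the number of relevant covariates. For independent idiosyncratic terms it implies that, almost surely, \eqref{eq:H0} holds exactly when $X_j$ is irrelevant in the full regression.
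\item Theorem~\ref{thm:screening} turns this inequality into a screening guarantee with no sparsity condition and no marginal signal condition. One pass suffices for independent idiosyncratic terms, and an iterated procedure covers correlated ones. Corollary~\ref{cor:learning} then estimates $m$ to any fixed accuracy in time $d\,\mathrm{polylog}(d)$.
\item For $\beta$ bounded derivatives, our procedures reach loss $\varepsilon$ once $n$ and $d$ exceed $(1/\varepsilon)^{C\varepsilon^{-2/\beta}}$, up to powers of $\log d$. Theorem~\ref{thm:lower} shows that this dependence of $n$ on $\varepsilon$ is optimal, up to the constant $C$, among screening rules of any fixed order and statistical query algorithms with polynomially many queries.
\end{enumerate}
The analytic result behind the first two items is Proposition~\ref{prop:shift}. After a Gaussian shift, the squared mean of any square-integrable function controls all of its low-degree Hermite energy, apart from an error proportional to its squared norm. Because the error is proportional to the squared norm, it can be summed over the $d$ partial derivatives of $m$. The proof uses a weighted version of the strong anti-concentration inequality of \citet{Kane2014}.

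\subsection{Notation and organization}
\label{sec:notation}

We write $[d]=\{1,\dots,d\}$ and $x_T=(x_j)_{j\in T}$, and assume $d\ge3$. The norm $\|\cdot\|$ is Euclidean for vectors and Hilbert--Schmidt for matrices and tensors. The tensor of $i$-th derivatives is $\nabla^i$, the empirical measure is $\PP_n$, and $z_+=\max(z,0)$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on the numbers $K$, $\rbar$ and $\beta$ introduced below, and may change between occurrences.

Section~\ref{sec:method} describes the procedures, Section~\ref{sec:theory} states their properties, and Section~\ref{sec:conclusion} concludes. Supporting results are proved in Section~\ref{app:support} and the main theorems in Section~\ref{app:proofs}.

\section{Screening loss and screening statistics}
\label{sec:method}

\subsection{Conditional screening through latent factors}
\label{sec:model}

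We observe $n$ independent copies of $(Y,X)$ from the model
\begin{equation}
\label{eq:model}
X=BF+u,\qquad Y=m(F,X)+\xi,\qquad \EE[\xi|F,X]=0.
\end{equation}
Here $F\in\RR^r$ is latent, $r\ge1$, the matrix $B$ has rows $b_1^\top,\dots,b_d^\top$, and $u\sim N(0,\Sigma)$ is independent of $F$. None of $B$, $\Sigma$, $m$ and the law of $F$ is known. The loadings are drawn once, and population quantities are computed with $B$ held fixed.

The \emph{screening loss} of a retained set $T\subset[d]$ is
\[
\calL(T)=\big(\EE\{m(F,X)-\EE[Y|F,X_T]\}^2\big)^{1/2}.
\]
Thus $\calL(T)^2$ is the increase in the optimal prediction error caused by dropping the other covariates. The loss decreases as $T$ grows. In particular, $\calL(T)\le\varepsilon$ implies the usual sure screening property: $T$ contains every $j$ whose total importance $\calL([d]\setminus\{j\})$ exceeds $\varepsilon$.

Let $S$ be the set of $j$ such that $m(f,x)$ depends on $x_j$ for some $f$ in the support of $F$. For continuous $m$ and nonsingular $\Sigma$, these are the coordinates of positive total importance. We allow $S=[d]$.

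The signal that we screen is the conditional average gradient
\begin{equation}
\label{eq:gamma}
\gamma(f)=\EE[\nabla_xm(F,X)|F=f],\qquad\text{which satisfies}\qquad \EE[uY|F]=\Sigma\gamma(F)
\end{equation}
by Gaussian integration by parts. If $\Sigma$ is diagonal, then $\gamma_j(F)=\mathrm{Cov}(Y,X_j|F)/\Sigma_{jj}$ is a marginal quantity. It is then also the conditional mean, given $F$, of the derivative tested by \citet{FanWangZhao2024}.

\subsection{Local covariances through diversified projection}
\label{sec:local}

Following \citet{FanLiao2022} and \citet{FanGu2024}, we take a matrix $W\in\RR^{d\times\rbar}$ with $\rbar\ge r$ and form the proxy
\[
\wt F=d^{-1}W^\top X=HF+e,\qquad H=d^{-1}W^\top B,\qquad e=d^{-1}W^\top u.
\]
Set
\begin{equation}
\label{eq:h}
\nu=\min\{d,\ n/\log d\},\qquad h=\nu^{-1/(4\rbar+16)}.
\end{equation}
The functions $w_a(z)=\prod_{l=1}^{\rbar}(1-|z_l/h-a_l|)_+$, $a\in\mathbb{Z}^{\rbar}$, form a partition of unity. We call $a$ a cell, and put
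\[
\wh\pi_a=\PP_nw_a(\wt F),\qquad \calA=\{a:\wh\pi_a\ge h^{\rbar+1}\}.
\]
For $a\in\calA$, let $\Cova$ denote the covariance under the distribution that gives mass $w_a(\wt F_i)/(n\wh\pi_a)$ to observation $i$. Similar statistics, with an observed conditioning variable, were used by \citet{LiuLiWu2014} for varying coefficient models.

\subsection{Summary of proposed methods}
\label{sec:summary}

\begin{algo}[One-pass screening]
\label{alg:one}
Return
\[
\wh S=\Big\{j:\ \max_{a\in\calA}|\Cova(Y,X_j)|>(h\,\PP_nX_j^2)^{1/2}\Big\}.
\]
\end{algo}

When $\Sigma$ is not diagonal, an entry of $\Sigma\gamma$ can vanish although the same entry of $\gamma$ does not. We then screen residuals repeatedly, using the conditional gradient method \citep{FrankWolfe1956,Jaggi2013}.

\begin{algo}[Iterated screening]
\label{alg:iter}
For each $a\in\calA$, start from $g^0=0\in\RR^d$. For $\ell=0,\dots,\lceil1/h\rceil-1$:
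\begin{enumerate}
\item Compute $\rho^\ell_j=\Cova(Y-X^\top g^\ell,X_j)$ for all $j$, and select an index $j_\ell$ maximizing $|\rho_j^\ell|$.
\item Let $v^\ell$ have entry $h^{-1/4}\,\mathrm{sgn}(\rho^\ell_{j_\ell})$ at $j_\ell$ and zeros elsewhere. Set $g^{\ell+1}=g^\ell+\frac{2}{\ell+2}(v^\ell-g^\ell)$.
\end{enumerate}
Return the set $\wh S$ of all indices selected in any cell.
\end{algo}

Each observation has positive weight in at most $2^{\rbar}$ cells. Once the proxies are sorted into cells, Algorithm~\ref{alg:one} takes $O(nd)$ arithmetic operations, and Algorithm~\ref{alg:iter} takes $O(nd/h)=O(n^{21/20}d)$. Neither uses the smoothness of $m$ or the target accuracy.

\section{Theoretical properties of the screening procedures}
\label{sec:theory}

\subsection{Average derivatives control the screening loss}
\label{sec:population}

Fix a constant $K\ge3$ and an integer $\beta\ge1$.

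\begin{assumption}[Data generating process]
\label{ass:dgp}
Model \eqref{eq:model} holds, with $u\sim N(0,\Sigma)$ independent of $F$ and $K^{-1}I\preceq\Sigma\preceq KI$. The factor $F$ takes values in $[-K,K]^r$ and has a density bounded by $K$. The noise satisfies $\EE[\exp(\xi^2/K^2)|F,X]\le2$.
\end{assumption}

\begin{assumption}[Random loadings]
\label{ass:loadings}
$B=\bar B+\tau\Gamma$, where $0<\tau\le1$, the matrix $\bar B$ is deterministic with rows of norm at most $K$, and $\Gamma$ has independent standard normal entries. The function $m$, the matrix $\Sigma$ and the law of $F$ do not depend on $\Gamma$.
\end{assumption}

\begin{assumption}[Function class]
\label{ass:class}
For some $L\ge1$, the function $m$ belongs to the class $\calM_\beta(L)$ defined by
\[
|m|\le1,\qquad |m(f,x)-m(f',x')|\le L(\|f-f'\|+\|x-x'\|_\infty),\qquad \|\nabla_x^\beta m\|\le L,
\]
where the last condition refers to the weak derivatives of $m(f,\cdot)$ for every $f$.
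\end{assumption}

The Lipschitz condition gives $\|\nabla_xm\|\le\|\nabla_xm\|_1\le L$ almost everywhere, so the last condition is redundant when $\beta=1$. After scaling, $\calM_1(L)$ contains the bounded Lipschitz functions of the factors and a fixed number of covariates, including hierarchical compositions of Lipschitz functions. It also contains every ReLU network truncated to $[-1,1]$ for which the product over layers of the largest $\ell_1$ norm of a row of weights is at most $L$. Width and depth are unrestricted.

For $\varepsilon,\delta\in(0,1/2]$, define
\begin{equation}
\label{eq:N}
N=N(\varepsilon,\delta)=\Big(\frac{L}{\tau\varepsilon\delta}\Big)^{(L/\varepsilon)^{2/\beta}}.
\end{equation}

\begin{theorem}
\label{thm:population}
Under Assumptions~\ref{ass:dgp} to \ref{ass:class}, with probability at least $1-\delta$ over $B$,
\begin{equation}
\label{eq:main}
\calL(T)^2\le\varepsilon^2+N^C\sum_{j\notin T}\EE\gamma_j(F)^2\qquad\text{for all }T\subset[d].
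\end{equation}
If in addition $\Sigma$ is diagonal, then for almost every $B$ and every $j$, the hypothesis \eqref{eq:H0} holds if and only if $j\notin S$.
\end{theorem}

The proof is in Section~\ref{proof:population}. For comparison, the Gaussian Poincar\'e inequality gives $\calL(T)^2\le K\sum_{j\notin T}\EE(\partial_jm)^2$. Evaluating that bound requires the gradient of the full regression function. In \eqref{eq:main} the derivative is averaged over all $d$ idiosyncratic terms \emph{before} it is squared, so the bound can be estimated from conditional covariances.

\begin{remark}
\label{rmk:necessity}
Neither distributional assumption can simply be dropped. If $m$ may depend on $B$, then $\sin(x_1-b_1^\top f)\sin(x_2-b_2^\top f)$ satisfies every $H_{0j}$ when $\Sigma=I$. If the $u_j$ are independent and uniform on $[-\pi,\pi]$, then $\sin x_1\sin x_2$ satisfies every $H_{0j}$ for every $B$. In particular, the theorem does not extend to all of the bounded designs allowed by \citet{FanWangZhao2024}.
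\end{remark}

\subsection{Properties of the retained set}
\label{sec:screening}

\begin{assumption}[Diversified projection]
\label{ass:W}
Given $(B,W)$, the observations are independent copies from \eqref{eq:model}. We write $\calW$ for the event that $\|W\|_{\mathrm{op}}\le K\sqrt d$ and all $r$ singular values of $H$ lie in $[K^{-1},K]$.
\end{assumption}

The matrix $W$ may depend on $B$. One choice uses $\rbar$ additional observations of $X$ as its columns. In that case $\|W\|_{\mathrm{op}}=O_P(\sqrt d)$ and $H=\mathbf F(B^\top B/d)+O_P(d^{-1/2})$, where the $\rbar\times r$ matrix $\mathbf F$ of their factors has full column rank almost surely. Projecting $B$ orthogonally to the columns of $\bar B$ shows that $B^\top B/d\succeq(\tau^2/2)I$ with probability tending to one, and $B^\top B/d$ is also bounded in probability. For a fixed $\tau$ and a fixed law of $F$, this choice makes $\PP(\calW)$ arbitrarily close to one when $K$ and $d$ are large.

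\begin{theorem}
\label{thm:screening}
Suppose that Assumptions~\ref{ass:dgp} to \ref{ass:W} hold, and that one of the following conditions holds for a sufficiently large $C$:
\begin{enumerate}[label=(\roman*)]
\item $\Sigma$ is diagonal, $\wh S$ is given by Algorithm~\ref{alg:one}, and $\nu\ge\{N\log(3+|S|)\}^C$;
\item $\wh S$ is given by Algorithm~\ref{alg:iter}, and $\nu\ge(N\log d)^C$.
\end{enumerate}
Then, with probability at least $\PP(\calW)-\delta$ over $B$, $W$ and the sample,
\[
\calL(\wh S)\le\varepsilon\qquad\text{and}\qquad|\wh S|\le\nu^{1/4}.
\]
In case (i), we also have $\wh S\subset S$ on the same event.
\end{theorem}

The proof is in Section~\ref{proof:screening}. At a fixed accuracy, Algorithm~\ref{alg:one} needs $O(\log d)$ observations if $|S|$ is bounded. Both algorithms need only $\mathrm{polylog}(d)$ observations even if $S=[d]$. When $L,\tau,\delta$ are fixed and $\log d\asymp\log n$, solving for $\varepsilon$ gives
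\begin{equation}
\label{eq:rate}
\calL(\wh S)=O\Big\{\Big(\frac{\log\log n}{\log n}\Big)^{\beta/2}\Big\}.
\end{equation}

\subsection{Selection and estimation after screening}
\label{sec:after}

The rate \eqref{eq:rate} is a worst-case rate over the function class. For any one sparse function, Algorithm~\ref{alg:one} eventually incurs no loss at all.

\begin{corollary}
\label{cor:selection}
Under Assumptions~\ref{ass:dgp} to \ref{ass:W}, let $\Sigma$ be diagonal, $\nu\to\infty$ and $\PP(\calW)\to1$. Keep fixed the finite set $S$, the function $m$ of $(f,x_S)$, the law of $F$, the number $\tau$, and the rows of $\bar B$ and variances indexed by $S$. Then Algorithm~\ref{alg:one} satisfies $\PP(\wh S=S)\to1$.
\end{corollary}

In this setting, any regression estimator refitted on $(\wt F,X_{\wh S})$ agrees, with probability tending to one, with the same estimator given $S$ in advance. Without sparsity we have the following result.

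\begin{corollary}
\label{cor:learning}
Under Assumptions~\ref{ass:dgp} to \ref{ass:W}, there are constants $C_*$ and $d_*$, depending only on $\varepsilon,\delta,L,\tau,K,\rbar,\beta$, with the following property. For $d\ge d_*$, an estimator $\wh m$ can be computed from at most $(\log d)^{C_*}$ observations, in at most $d(\log d)^{C_*}$ arithmetic operations, such that
\[
\EE\{\wh m(X)-m(F,X)\}^2\le\varepsilon^2
\]
with probability at least $\PP(\calW)-\delta$. The expectation is over a new observation.
\end{corollary}

Both corollaries are proved in Section~\ref{proof:corollaries}. The estimator in Corollary~\ref{cor:learning} is Algorithm~\ref{alg:iter} followed by one ridge regression.

\subsection{Optimality}
\label{sec:lower}

We consider two classes of competing procedures. Both are given $B$ and the true factors, and both may be randomized.

\begin{definition}
A \emph{screening rule of order $k$} accepts or rejects each $T\subset[d]$ with $|T|\le k$ on the basis of $B$ and $(Y_i,F_i,X_{i,T})_{i\le n}$. It returns the union $\wh S$ of the accepted sets. Its computing time is unrestricted.
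\end{definition}

\begin{definition}[\citealp{Kearns1998}]
A \emph{statistical query algorithm} adaptively submits functions $g(y,f,x)$ with values in $[-1,1]$. For each it receives an arbitrary number within $n^{-1/2}$ of $\EE g(Y,F,X)$. It then returns a set $\wh S$.
\end{definition}

Let $\PP_0$ and $\EE_0$ refer to the model in which $Y$ is uniform on $\{-1,1\}$ and independent of everything else.

\begin{theorem}
\label{thm:lower}
Fix $k\ge1$. Let $\Sigma=I$, and let $F$ and $B$ be as in Assumptions~\ref{ass:dgp} and \ref{ass:loadings}. There are positive constants $c,\varepsilon_0,d_0$, depending only on $k,K,r,\beta$, such that the following holds whenever $d\ge d_0$, $\varepsilon\le\varepsilon_0$ and
\begin{equation}
\label{eq:n_small}
n\le(1/\varepsilon)^{c\,\varepsilon^{-2/\beta}}.
\end{equation}
Let $\wh S$ be returned by either
\begin{enumerate}[label=(\alph*)]
\item a screening rule of order $k$ with $\EE_0|\wh S|\le cd$; or
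\item a statistical query algorithm with at most $d^k$ queries and $|\wh S|\le cd$, where $n\le d^k$.
\end{enumerate}
Then there is a model with $Y\in\{-1,1\}$ and a non-random $m\in\calM_\beta(1)$, depending on $2k+1$ covariates, such that $\PP\{\calL(\wh S)>\varepsilon\}\ge1/2$. In case (b) this holds for some admissible answers to the queries.

If instead $B=0$, the conclusion holds with $\varepsilon=\varepsilon_0$ and without condition \eqref{eq:n_small}.
\end{theorem}

The proof is in Section~\ref{proof:lower}. Algorithm~\ref{alg:one} is a rule of order one when $\wt F$ is replaced by $F$, and the proof of Theorem~\ref{thm:screening} then applies with $H=I$ and $e=0$. For $\log d\asymp\log n$ and $\Sigma=I$, \eqref{eq:rate} is therefore the exact rate for screening rules of every fixed order. Examining pairs or triples does not improve it, and replacing the factors by their proxies does not worsen it. The lower bound places no restriction on a search over all sets of $2k+1$ covariates.

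\section{Conclusion and further work}
\label{sec:conclusion}

With Gaussian idiosyncratic terms and randomly perturbed loadings, the signal condition needed for conditional screening follows from the factor structure. Screening is then consistent over a class of functions for which, under independent covariates, no rule of fixed order is consistent.

Several questions remain. Remark~\ref{rmk:necessity} shows that some idiosyncratic laws must be excluded, and we have not characterized those that admit a dimension-free bound like \eqref{eq:main}. Our constants are not optimized, so the results describe how the cost scales and do not prescribe a sample size. Finally, we have studied selection and prediction. Combining these guarantees with calibrated tests, such as those of \citet{FanWangZhao2024}, would require distribution theory for unbounded designs.

\appendix

\section{Supporting details and preliminary proofs for Section~\ref{sec:theory}}
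\label{app:support}

\subsection{Hermite expansions}
\label{app:hermite}

Let $U,Z,Z'$ be independent $N(0,I_d)$ vectors, and let $\Psi_\alpha$ be the orthonormal Hermite polynomials for this law. Write $\Pi_q$ for the $L_2$ projection onto polynomials of degree at most $q$. For $\psi=\sum_\alpha c_\alpha\Psi_\alpha$ with the required square-integrable derivatives, integration by parts gives
\begin{equation}
\label{eq:hermite}
c_\alpha=\frac{\EE\,\partial^\alpha\psi(U)}{\sqrt{\alpha!}},\qquad
\nabla\Pi_q\psi=\Pi_{q-1}\nabla\psi,\qquad
\EE\|\nabla^\beta\psi(U)\|^2=\sum_{|\alpha|\ge\beta}\frac{|\alpha|!}{(|\alpha|-\beta)!}\,c_\alpha^2.
\end{equation}
We also use the addition formula: if $\rho^2+\bar\rho^2=1$, then
\begin{equation}
\label{eq:addition}
\Psi_\alpha(\rho Z+\bar\rho U)=\sum_{\alpha'\le\alpha}\binom{\alpha}{\alpha'}^{1/2}\rho^{|\alpha-\alpha'|}\bar\rho^{|\alpha'|}\,\Psi_{\alpha-\alpha'}(Z)\Psi_{\alpha'}(U).
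\end{equation}

\subsection{A dimension-free inequality for random shifts}
\label{app:shift}

All constants in this subsection are absolute. The rotation argument in the first lemma is that of \citet[Lemma~9]{Kane2014}. We add a polynomial weight and allow vector values.

\begin{lemma}
\label{lem:kane}
Let $P$ be a polynomial map of degree at most $D$, where $D\ge1$, from $\RR^d$ to a Euclidean space. Let $V\ge0$ be a polynomial of degree at most $2D$. There is an absolute constant $C_1\ge1$ such that, for all $\theta>0$,
\[
\EE\big[V(Z)\,\ind\{\|P(Z)\|<\theta\|\nabla P(Z)\|\}\big]\le C_1D^3\theta\,\EE V(Z).
\]
\end{lemma}

\begin{proof}
For a trigonometric polynomial $g$ of degree at most $D$, the set $\{\phi\in[0,2\pi]:|g(\phi)|<\theta|g'(\phi)|\}$ has length at most $CD^2\theta$. This is trivial if $g=0$ or $\theta>1/(2D)$. Otherwise $e^{iD\phi}g(\phi)$ is a polynomial in $e^{i\phi}$ with at most $2D$ roots $z_l$, and
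\[
|g'(\phi)/g(\phi)|\le D+\sum_l|e^{i\phi}-z_l|^{-1}.
\]
On the set in question, $e^{i\phi}$ is therefore within $4D\theta$ of a root, which gives the claim.

Let $p$ be a real polynomial of degree at most $D$, and put $Z_\phi=Z\cos\phi+Z'\sin\phi$. For each $\phi$, the pair $(Z_\phi,\mathrm{d}Z_\phi/\mathrm{d}\phi)$ has the law of $(Z,Z')$. Given $(Z,Z')$, the function $V(Z_\phi)$ is a nonnegative trigonometric polynomial of degree at most $2D$. Each of its Fourier coefficients is bounded in modulus by its mean, so its maximum is at most $4D+1$ times its mean. Apply the claim to $g(\phi)=p(Z_\phi)$, average over $\phi$, and take expectations. This yields
\begin{equation}
\label{eq:scalar_kane}
\EE\big[V(Z)\,\ind\{|p(Z)|<\theta|Z'^\top\nabla p(Z)|\}\big]\le CD^3\theta\,\EE V(Z).
\end{equation}

Now take $p=\zeta^\top P$, with $\zeta$ an independent standard normal vector. Given $Z$, let $M=\nabla P(Z)$. The variable $\zeta^\top MZ'$ has second moment $\|M\|^2$ and fourth moment at most $9\|M\|^4$. By the Paley--Zygmund inequality, $|\zeta^\top MZ'|\ge\|M\|/2$ with conditional probability at least $1/16$. Also, $|\zeta^\top P(Z)|>6\|P(Z)\|$ with conditional probability at most $1/36$. Whenever $\|P(Z)\|<\theta\|M\|$, we thus have $|p(Z)|<12\theta|Z'^\top\nabla p(Z)|$ with conditional probability at least $1/32$. The lemma follows from \eqref{eq:scalar_kane}, applied conditionally on $\zeta$ with $12\theta$ in place of $\theta$.
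\end{proof}

For $\varphi:\RR^d\to\RR$ and $\mu\in\RR^d$, define
\[
J_q(\mu)=\sum_{|\alpha|\le q}\{\EE_U\,\varphi(\mu+U)\Psi_\alpha(U)\}^2.
\]
In particular, $J_0(\mu)$ is the squared mean of $\varphi(\mu+U)$.

\begin{proposition}
\label{prop:shift}
Let $q\ge1$ be an integer, $0<t\le1$ and $0<\eta\le1/2$. Let $\mu$ be a Gaussian vector independent of $U$, with covariance at least $t^2I$. For every $\varphi$ with $\EE\varphi(\mu+U)^2<\infty$,
\[
\EE\big\{J_q(\mu)-A\,J_0(\mu)\big\}_+\le\eta\,\EE\varphi(\mu+U)^2,\qquad A=\Big(\frac{q}{t\eta}\Big)^{Cq}.
\]
\end{proposition}

\begin{proof}
In distribution, $\mu=\mu_0+tZ$ with $\mu_0$ independent of $Z$. By conditioning on $\mu_0$, translating $\varphi$ and scaling, we may assume that $\mu=tZ$ and $\EE\varphi(\mu+U)^2=1$. Expand
\[
\varphi(x)=\sum_\alpha c_\alpha\Psi_\alpha\big(x/\sqrt{1+t^2}\big),\qquad\sum_\alpha c_\alpha^2=1.
\]
For an integer $D$ chosen below, write $\varphi=\varphi^{\rm lo}+\varphi^{\rm hi}$, where $\varphi^{\rm lo}$ contains the terms with $|\alpha|\le D$. Define $J_q^{\rm lo}$ and $J_q^{\rm hi}$ accordingly. Since $J_q^{1/2}$ is a seminorm in $\varphi$, we have $J_q\le2J_q^{\rm lo}+2J_q^{\rm hi}$ and $J_0\ge J_0^{\rm lo}/2-J_q^{\rm hi}$. For any $A_0\ge1$ it follows that
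\begin{equation}
\label{eq:split}
(J_q-4A_0J_0)_+\le2(J_q^{\rm lo}-A_0J_0^{\rm lo})_++6A_0J_q^{\rm hi}.
\end{equation}

\emph{The high-degree part.} Use \eqref{eq:addition} with $\bar\rho^2=1/(1+t^2)\ge1/2$. The products on its right-hand side are orthonormal as $(\alpha,\alpha')$ varies. Hence
\begin{equation}
\label{eq:high}
\EE J_q^{\rm hi}=\sum_{|\alpha|>D}c_\alpha^2\,\PP\{\mathrm{Bin}(|\alpha|,\bar\rho^2)\le q\}\le2^q(3/4)^D.
\end{equation}
The last step is Markov's inequality, with $\EE\,2^{-\mathrm{Bin}(l,\bar\rho^2)}=(1-\bar\rho^2/2)^l$.

\emph{The low-degree part.} The function $p(z)=\EE_U\varphi^{\rm lo}(tz+U)$ is a polynomial of degree at most $D$. By \eqref{eq:hermite},
\[
J_q^{\rm lo}(tz)=\sum_{i=0}^q\frac{\|\nabla^ip(z)\|^2}{t^{2i}\,i!}.
\]
This is a nonnegative polynomial in $z$ of degree at most $2D$. Its expectation is at most one by Bessel's inequality. For $0<\theta\le1$, consider the events
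\[
E_i=\{\|\nabla^ip(Z)\|<\theta\|\nabla^{i+1}p(Z)\|\},\qquad0\le i<q.
\]
Outside their union, $\|\nabla^ip(Z)\|\le\theta^{-i}|p(Z)|$ for $i\le q$, so $J_q^{\rm lo}\le A_0J_0^{\rm lo}$ with $A_0=3(t\theta)^{-2q}$. Lemma~\ref{lem:kane}, with $P=\nabla^ip$ and $V(z)=J_q^{\rm lo}(tz)$, gives
\begin{equation}
\label{eq:low}
\EE(J_q^{\rm lo}-A_0J_0^{\rm lo})_+\le\sum_{i<q}\EE[J_q^{\rm lo}\ind_{E_i}]\le C_1qD^3\theta.
\end{equation}

\emph{Choice of parameters.} Put $Q=q/(t\eta)\ge2$, $D=\lceil C_2Q^2\rceil$ with $C_2\ge3$, and $\theta=\eta/(4C_1qD^3)$. By \eqref{eq:low}, the first term on the right of \eqref{eq:split} has expectation at most $\eta/2$. Moreover $(t\theta)^{-1}\le32C_1C_2^3Q^7$, so
\[
\log(12A_02^q/\eta)\le Cq\log(C_2Q)\le CQ^2\log C_2,
\]
where $C$ does not depend on $C_2$. For a large absolute $C_2$, this is at most $D\log(4/3)$. By \eqref{eq:high}, the second term in \eqref{eq:split} then also has expectation at most $\eta/2$. Finally, $4A_0\le Q^{Cq}$ because $Q\ge2$.
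\end{proof}

\subsection{Bounds on the local covariances}
\label{app:local}

Put $\kappa_j=1+\|b_j\|$ and $\pi_a=\EE w_a(HF)$. When $\pi_a>0$, let $\bar\gamma_a=\EE[w_a(HF)\gamma(F)]/\pi_a$. This vector is supported on $S$ and satisfies $\|\bar\gamma_a\|_1\le L$.

\begin{lemma}
\label{lem:local}
Under Assumptions~\ref{ass:dgp} to \ref{ass:W}, condition on $(B,W)$ in $\calW$ and suppose that $h\le c$. With probability at least $1-Ch$, the following hold for all $a\in\calA$ and $j,l\in[d]$: $\pi_a>0$, and
\begin{gather}
|\Cova(Y,X_j)-(\Sigma\bar\gamma_a)_j|\le Ch\kappa_j,\qquad
|\Cova(X_j,X_l)-\Sigma_{jl}|\le Ch\kappa_j\kappa_l,\label{eq:cov}\\
\sum_{a'\notin\calA}\pi_{a'}\le Ch,\qquad c\kappa_j^2\le\PP_nX_j^2\le C\kappa_j^2.\label{eq:light}
\end{gather}
\end{lemma}

\begin{proof}
Let $V$ range over the products of two, not necessarily distinct, variables among $1,Y,u_1,\dots,u_d$. Each $V$ has sub-exponential norm at most $C$, and $|\EE[V|F]|\le C$. Since $HF$ is bounded, at most $Ch^{-\rbar}\le Cd$ cells have $\pi_a>0$. For the other cells, $w_a(HF)=0$ almost surely. Bernstein's inequality and a union bound give, with probability at least $1-C/d$,
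\[
\max_{a,V}|(\PP_n-\EE)w_a(HF)V|\le C(\log d/n)^{1/2}\le Ch^{\rbar+2}.
\]
Next, $\EE\|e\|^2\le C/d$ and $\EE\max_VV^2\le C\log^2d$. By Markov's inequality, with probability at least $1-2h$,
\[
\PP_n\|e\|^2\le C/(hd),\qquad\PP_n\max_VV^2\le C(\log^2d)/h.
\]
Each $w_a$ is $C/h$-Lipschitz. By the Cauchy--Schwarz inequality, replacing $w_a(HF)$ by $w_a(\wt F)$ changes $\PP_nw_aV$ by at most $Ch^{-2}d^{-1/2}\log d\le Ch^{-2}\nu^{-1/4}=Ch^{\rbar+2}$. Therefore
\begin{equation}
\label{eq:moments}
\max_{a,V}|\PP_nw_a(\wt F)V-\EE w_a(HF)V|\le Ch^{\rbar+2}.
\end{equation}

Take $V=1$. For $a\notin\calA$ we get $\pi_a\le2h^{\rbar+1}$, which proves the first part of \eqref{eq:light}. For $a\in\calA$ we get $|\pi_a/\wh\pi_a-1|\le Ch$. In such a cell, \eqref{eq:moments} shows that the weighted sample mean of every $V$ is within $Ch$ of $\EE[w_a(HF)V]/\pi_a$. By \eqref{eq:gamma} and the independence of $u$ and $F$,
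\[
|\Cova(Y,u_j)-(\Sigma\bar\gamma_a)_j|\le Ch,\qquad|\Cova(u_j,u_l)-\Sigma_{jl}|\le Ch,\qquad\Cova(Y,Y)\le C.
\]
If $w_a(\wt F)>0$, then $\|F-H^\dagger(ha)\|\le C(h+\|e\|)$, where $H^\dagger$ is the pseudo-inverse of $H$. Consequently
\[
\Cova(b_j^\top F,b_j^\top F)\le C\kappa_j^2\big(h^2+h^{-\rbar-1}\PP_n\|e\|^2\big)\le C\kappa_j^2h^2.
\]
Since $X_j=b_j^\top F+u_j$, the Cauchy--Schwarz inequality for $\Cova$ now proves \eqref{eq:cov}.

Finally, the bounded density and bounded support of $F$ imply $\EE(b^\top F)^2\ge c\|b\|^2$ for all $b$. Thus $X_j/\kappa_j$ has second moment at least $c$ and sub-Gaussian norm at most $C$. Bernstein's inequality and a union bound prove the second part of \eqref{eq:light}, outside an event of probability $C/d\le Ch$.
\end{proof}

\subsection{A function that stays hidden under bounded shifts}
\label{app:hidden}

Gaussian averaging reduces a sinusoid of frequency $\sqrt q$ by a factor $e^{-q/2}$. To match Theorem~\ref{thm:screening} we need a function of the same frequency that is reduced by $q^{-cq}$. A damped Hermite function has this property on bounded sets of shifts.

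\begin{lemma}
\label{lem:hidden}
Fix $R>0$ and let $U_1\sim N(0,1)$. For all sufficiently large even $q$ there is a smooth $\chi:\RR\to\RR$ such that $\|\chi^{(i)}\|_\infty\le Cq^{i/2}$ for $0\le i\le\beta$ and, for $|\mu|\le R$,
\[
\EE\chi(\mu+U_1)^2\ge c,\qquad|\EE\chi(\mu+U_1)|\le(\mu^2/q)^{q/2}.
\]
The constants depend only on $R$ and $\beta$.
\end{lemma}

\begin{proof}
Let $\mathsf H_q(y)=(-1)^qe^{y^2}(\mathrm d/\mathrm dy)^qe^{-y^2}$, and define
\[
v(y)=\mathsf H_q(y)e^{-y^2/2}/\mathsf H_q(0),\qquad\chi(x)=e^{-x^2/2}v(\sqrt2x).
\]
With $\omega^2=2q+1$, we have $v''=(y^2-\omega^2)v$, $v(0)=1$ and $v'(0)=0$. The function $(v')^2+(\omega^2-y^2)v^2$ has derivative $-2yv^2$, so it never exceeds $\omega^2$. Thus $|v|+|v'|/\omega\le C$ for $|y|\le\omega/2$.

The $L_2$-normalized Hermite functions $\psi_q$ satisfy $\|\psi_q\|_\infty\le\pi^{-1/4}$ \citep{Indritz1961} and $\psi_q'=\sqrt{q/2}\,\psi_{q-1}-\sqrt{(q+1)/2}\,\psi_{q+1}$. For even $q$, Stirling's formula gives $|\psi_q(0)|\ge cq^{-1/4}$. Hence $|v|+|v'|/\omega\le Cq^{1/4}$ everywhere. Together, the two bounds show that $|v|+|v'|/\omega\le C(1+|y|)$. Differentiating the equation for $v$ repeatedly yields $|v^{(i)}(y)|\le C\omega^i(1+|y|)^{i+1}$ for $i\le\beta$. The Gaussian factor in $\chi$ absorbs the powers of $|y|$, which proves the derivative bounds.

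By variation of constants,
\[
v(y)=\cos(\omega y)+\omega^{-1}\int_0^y\sin\{\omega(y-z)\}\,z^2v(z)\,\mathrm dz.
\]
So $v(y)=\cos(\omega y)+O(1/\omega)$ on $[0,\sqrt2]$. For large $q$ this gives $\int_0^1\chi^2\ge c$, and the lower bound on the second moment follows.

Integrating by parts $q$ times gives $\int\mathsf H_q(y)e^{-y^2+zy}\,\mathrm dy=\sqrt\pi\,z^qe^{z^2/4}$. Substituting $y=\sqrt2x$ and $z=\mu/\sqrt2$, we obtain
\[
\EE\chi(\mu+U_1)=\frac{e^{-3\mu^2/8}(\mu/\sqrt2)^q}{2\,\mathsf H_q(0)}.
\]
The last assertion follows from $|\mathsf H_q(0)|=q!/(q/2)!\ge(q/2)^{q/2}$.
\end{proof}

\section{Proofs of main theorems}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:population}}
\label{proof:population}

Let $q=\lceil C(L/\varepsilon)^{2/\beta}\rceil$, with $C$ so large that $q\ge2\beta$ and $(2K/q)^\beta L^2\le\varepsilon^2/8$.

\emph{We first fix $B$ and $f$.} Write $u=\Sigma^{1/2}U$, and let $p(u)$ be the $L_2$ projection of $m(f,Bf+u)$ onto polynomials of degree at most $q$. The $\beta$-th derivative of $m(f,Bf+\Sigma^{1/2}U)$ in $U$ has norm at most $K^{\beta/2}L$. The last identity in \eqref{eq:hermite} therefore gives
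\begin{equation}
\label{eq:tail}
\EE_u\{m(f,Bf+u)-p(u)\}^2\le(2K/q)^\beta L^2\le\varepsilon^2/8.
\end{equation}
Let $I_j(f)$ be the squared norm of the projection of $\partial_jm(f,Bf+u)$ onto the same polynomials. The second identity in \eqref{eq:hermite} holds for every directional derivative, so $\EE_u(\partial p/\partial u_j)^2\le I_j(f)$.

Given $u_T$, the remaining coordinates of $u$ are Gaussian with covariance at most $KI$. Apply the Gaussian Poincar\'e inequality to $p$ under this conditional law. The map $\psi\mapsto\psi-\EE[\psi|u_T]$ is an $L_2$ contraction, so \eqref{eq:tail} yields, for every $T$,
\begin{equation}
\label{eq:poincare}
\EE\big[\{m-\EE[m|F,X_T]\}^2\,\big|\,F=f\big]\le\varepsilon^2/4+2K\sum_{j\notin T}I_j(f).
\end{equation}
The left-hand side is also at most one.

\emph{We next average over the loadings.} Choose $t_0=c\varepsilon^2\le1$ such that $\PP(\|F\|<t_0)\le\varepsilon^2/4$, and set
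\[
t=\tau t_0/\sqrt K,\qquad\eta=\delta\varepsilon^2/(8KL^2).
\]
Fix $f$ with $\|f\|\ge t_0$. The vector $\mu=\tau\Sigma^{-1/2}\Gamma f$ is Gaussian with covariance $\tau^2\|f\|^2\Sigma^{-1}\succeq t^2I$. Apply Proposition~\ref{prop:shift} to
\[
\varphi_j(y)=\partial_jm(f,\bar Bf+\Sigma^{1/2}y),
\]
which does not depend on $\Gamma$. For this function, $J_q(\mu)=I_j(f)$ and $J_0(\mu)=\gamma_j(f)^2$. Since $\sum_j\varphi_j^2\le L^2$ almost everywhere, summing over $j$ gives
\[
\EE_\Gamma\sum_{j=1}^d\{I_j(f)-A\gamma_j(f)^2\}_+\le\eta L^2,\qquad A=\{q/(t\eta)\}^{Cq}.
\]
By Fubini's theorem, the quantity
\[
\Delta(B)=\EE_F\Big[\ind\{\|F\|\ge t_0\}\sum_{j=1}^d\{I_j(F)-A\gamma_j(F)^2\}_+\Big]
\]
has mean at most $\eta L^2$. By Markov's inequality, $2K\Delta(B)\le\varepsilon^2/4$ with probability at least $1-\delta$. This event does not depend on $T$. On it, integrating \eqref{eq:poincare} over $f$ gives
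\[
\calL(T)^2\le\PP(\|F\|<t_0)+\varepsilon^2/4+2K\Delta(B)+2KA\sum_{j\notin T}\EE\gamma_j(F)^2.
\]
Since $2KA\le N^C$, this proves \eqref{eq:main}.

\emph{Finally, let $\Sigma$ be diagonal.} Put $T_0=\{j:\EE\gamma_j(F)^2>0\}$. By \eqref{eq:main}, $\PP\{\calL(T_0)>\varepsilon\}\le\delta$ for all $\varepsilon$ and $\delta$. Hence $\calL(T_0)=0$ almost surely, and so $S\subset T_0$. If \eqref{eq:H0} holds, then $\mathrm{Cov}(Y,X_j|F)=0$, which gives $j\notin T_0$ and thus $j\notin S$. Conversely, if $j\notin S$, then $X_j$ and $m(F,X)$ are independent given $F$, so \eqref{eq:H0} holds. \qed

\subsection{Proof of Theorem~\ref{thm:screening}}
\label{proof:screening}

In case (i), let $\kappa=\max_{j\in S}\kappa_j$ and $s=|S|$, with $\kappa=1$ if $S$ is empty. In case (ii), let $\kappa=\max_{j\le d}\kappa_j$ and $s=d$. By a Gaussian tail bound,
\begin{equation}
\label{eq:kappa}
\kappa^2\le C\log\{(3+s)/\delta\}
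\end{equation}
with probability at least $1-\delta/4$. We work on the intersection of this event, $\calW$, the event of Theorem~\ref{thm:population} for $(\varepsilon/2,\delta/4)$, and the event of Lemma~\ref{lem:local}. Since $N\ge L/(\tau\varepsilon\delta)\ge4$, the hypothesis on $\nu$ makes $h$ smaller than any prescribed power of $1/\{N\log(3+s)\}$. In particular, the intersection has probability at least $\PP(\calW)-\delta$.

We show for each algorithm that
\begin{equation}
\label{eq:cell_goal}
\max_{a\in\calA}\sum_{j\notin\wh S}\bar\gamma_{a,j}^2\le CL\kappa^2\sqrt h.
\end{equation}
Note that $|\calA|\le h^{-\rbar-1}$ and $\nu^{1/4}=h^{-\rbar-4}$.

\emph{Case (i).} Here $(\Sigma\bar\gamma_a)_j=\Sigma_{jj}\bar\gamma_{a,j}$. By Lemma~\ref{lem:local}, if $j\in\wh S$, then $|\bar\gamma_{a,j}|\ge c\sqrt h$ for some $a\in\calA$. Hence $\wh S\subset S$. As $\|\bar\gamma_a\|_1\le L$, we also have $|\wh S|\le CLh^{-1/2}|\calA|\le\nu^{1/4}$. If $j\in S\setminus\wh S$, the same lemma gives $|\bar\gamma_{a,j}|\le C\kappa\sqrt h$ for all $a\in\calA$. Multiplying this bound by $\|\bar\gamma_a\|_1$ proves \eqref{eq:cell_goal}.

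\emph{Case (ii).} By construction, $|\wh S|\le\lceil1/h\rceil|\calA|\le\nu^{1/4}$. Fix $a\in\calA$, and put
\[
R=h^{-1/4}\ge L,\qquad\Phi(g)=\tfrac12(g-\bar\gamma_a)^\top\Sigma(g-\bar\gamma_a).
\]
The iterates and $\bar\gamma_a$ lie in the $\ell_1$ ball of radius $R$. By \eqref{eq:cov}, $\|\rho^\ell+\nabla\Phi(g^\ell)\|_\infty\le\iota$, where $\iota=Ch\kappa^2R$. The vector $v^\ell$ maximizes $\langle\rho^\ell,v\rangle$ over that ball. By convexity,
\[
\langle\nabla\Phi(g^\ell),v^\ell-g^\ell\rangle\le\langle\nabla\Phi(g^\ell),\bar\gamma_a-g^\ell\rangle+2R\iota\le-\Phi(g^\ell)+2R\iota.
\]
With $\lambda_\ell=2/(\ell+2)$, it follows that
\[
\Phi(g^{\ell+1})\le(1-\lambda_\ell)\Phi(g^\ell)+2\lambda_\ell R\iota+2KR^2\lambda_\ell^2.
\]
Induction gives $\Phi(g^\ell)\le8KR^2/(\ell+2)+2R\iota$ for $\ell\ge1$. The last iterate $g$ therefore satisfies $\|g-\bar\gamma_a\|^2\le2K\Phi(g)\le C\kappa^2\sqrt h$. It is supported on $\wh S$, which proves \eqref{eq:cell_goal}.

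\emph{From cells to the screening loss.} By \eqref{eq:gamma}, $\gamma(f)=\Sigma^{-1}\EE_u[u\,m(f,Bf+u)]$. For $f,f'$ in the support of $F$, only the coordinates in $S$ enter $m$, so
\[
|m(f,Bf+u)-m(f',Bf'+u)|\le L\kappa\|f-f'\|.
\]
Testing against unit vectors and using the Cauchy--Schwarz inequality, we get $\|\gamma(f)-\gamma(f')\|\le\sqrt KL\kappa\|f-f'\|$. The set $\{f:w_a(Hf)>0\}$ has diameter at most $Ch$. Hence $\|\gamma(F)-\bar\gamma_a\|\le CL\kappa h$ almost surely on $\{w_a(HF)>0\}$. Insert $1=\sum_aw_a(HF)$. Use \eqref{eq:cell_goal} for $a\in\calA$, and use \eqref{eq:light} and $\|\gamma\|\le L$ for $a\notin\calA$. This gives
\[
\sum_{j\notin\wh S}\EE\gamma_j(F)^2\le CL\kappa^2\sqrt h+CL^2\kappa^2h^2+CL^2h\le CL^2\kappa^2\sqrt h.
\]
Since \eqref{eq:main} holds for all sets at once, it applies to $\wh S$. Also $N(\varepsilon/2,\delta/4)\le N^C$. Therefore
\[
\calL(\wh S)^2\le\varepsilon^2/4+N^CL^2\kappa^2\sqrt h\le\varepsilon^2,
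\]
by \eqref{eq:kappa} and the hypothesis on $\nu$. \qed

\subsection{Proofs of Corollaries~\ref{cor:selection} and \ref{cor:learning}}
\label{proof:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:selection}]
If $S$ is empty, the claim follows from $\wh S\subset S$. Otherwise, $\min_{j\in S}\calL([d]\setminus\{j\})$ is a positive random variable whose law does not depend on $n$ or $d$. Given $\delta$, choose $\varepsilon$ so that this variable exceeds $\varepsilon$ with probability at least $1-\delta$. On that event, $\calL(\wh S)\le\varepsilon$ implies $S\subset\wh S$. Theorem~\ref{thm:screening}(i) gives $\liminf\PP(\wh S=S)\ge1-2\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
We obtain squared error $11\varepsilon^2$ with probability at least $\PP(\calW)-2\delta$. The result follows by rescaling $\varepsilon$ and $\delta$. Call a quantity polylogarithmic if, for large $d$, it is at most a power of $\log d$ whose exponent depends only on the parameters listed in the corollary.

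Run Algorithm~\ref{alg:iter} on $\lceil(N\log d)^C\log d\rceil$ observations. For large $d$, Theorem~\ref{thm:screening}(ii) applies. Condition on these observations and on $(B,W)$, within the event constructed in its proof. Then $T=\wh S$ satisfies $\calL(T)\le\varepsilon$, and both $|T|$ and $\kappa=\max_j\kappa_j$ are polylogarithmic.

Take $q$ as in \eqref{eq:tail}. The conditional expectation, given $u_T$, of a polynomial of degree $q$ in $u$ is a polynomial of degree at most $q$ in $u_T$. So $\EE[m|F=f,X_T]$ is within $\varepsilon$, in conditional $L_2$ norm, of its projection
\[
p_f(x_T)=\sum_{|\alpha|\le q}c_\alpha(f)\,\Psi_\alpha\{\Sigma_{TT}^{-1/2}(x_T-B_Tf)\},\qquad
c_\alpha(f)=\EE_u[m(f,Bf+u)\Psi_\alpha(\Sigma_{TT}^{-1/2}u_T)].
\]
Here $B_T$ consists of the rows in $T$. Each $c_\alpha$ is bounded by one and $L\kappa$-Lipschitz. Write $p_f(x_T)=\vartheta(f)^\top M(x_T)$, where $M$ lists the monomials of degree at most $q$. Since $q$ is fixed, the following are polylogarithmic: the length of $M$, the moment $\EE\|M(X_T)\|^4$, and the supremum and Lipschitz constant of $\vartheta$ on the support of $F$.

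Let $w'_a$ be the partition of unity with a bandwidth $h'\le1$. Let $\Xi(X)$ stack the vectors $w'_a(\wt F)M(X_T)$ over the cells with $\|h'a\|_\infty\le\log d$. Let $f_a$ minimize $\|Hf-h'a\|$ over the support of $F$, and let $\vartheta^*$ stack the corresponding vectors $\vartheta(f_a)$. If $w'_a(\wt F)>0$, then $\|f_a-F\|\le C(h'+\|e\|)$. If $\|e\|\le1$ and $d$ is large, every cell with positive weight is included. Since $\EE\|e\|^4\le C/d^2$, the Cauchy--Schwarz inequality bounds the $L_2$ distance between $\vartheta^{*\top}\Xi(X)$ and $p_F(X_T)$ by
\[
(h'+d^{-1/2})\times(\text{a polylogarithmic factor not depending on }h').
\]
Choose $1/h'$ polylogarithmic so that this is at most $\varepsilon$. Then $\vartheta^{*\top}\Xi$ is within $3\varepsilon$ of $m$. Moreover the length of $\Xi$, the norm $\|\vartheta^*\|$ and the moment $\EE\|\Xi\|^4$ are polylogarithmic.

Choose $1/\lambda$ polylogarithmic with $\lambda(1+\|\vartheta^*\|^2)\le\varepsilon^2$. Put $\mathcal R(\vartheta)=\EE(Y-\vartheta^\top\Xi)^2$, and let $\wh{\mathcal R}$ be its empirical version on a new sample. By Chebyshev's inequality, a polylogarithmic sample size makes the empirical second moment matrix of $(Y,\Xi)$ accurate to within $\lambda$ in Hilbert--Schmidt norm, with probability at least $1-\delta$. In that case $|\wh{\mathcal R}(\vartheta)-\mathcal R(\vartheta)|\le\lambda(1+\|\vartheta\|^2)$ for all $\vartheta$. The minimizer $\wh\vartheta$ of $\wh{\mathcal R}(\vartheta)+\lambda\|\vartheta\|^2$ then satisfies
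\[
\mathcal R(\wh\vartheta)\le\mathcal R(\vartheta^*)+2\lambda(1+\|\vartheta^*\|^2)\le\EE\xi^2+11\varepsilon^2.
\]
Take $\wh m=\wh\vartheta^\top\Xi$. Screening and computing the proxies cost $d$ times a polylogarithmic factor, and the ridge regression has polylogarithmic cost.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{proof:lower}

Constants in this proof may depend on $k$. Let $s=2k+1$. Call a set $S$ of size $s$ \emph{good} if $|b_j^\top f|\le R$ for all $j\in S$ and $f\in[-K,K]^r$. Choose the constant $R$ so that each fixed $S$ is good with probability at least $0.9$ over $B$. With $\chi$ from Lemma~\ref{lem:hidden} and a small constant $c_1$, define
\[
m_S=c_1q^{-\beta/2}\prod_{j\in S}\chi(X_j),\qquad
m_S^\circ=c_1q^{-\beta/2}\prod_{j\in S}\{\chi(X_j)-\EE[\chi(X_j)|F]\}.
\]
The derivative bounds in that lemma give $m_S\in\calM_\beta(1)$ and $|m_S^\circ|\le1$. Let $\PP_S$ be the model with $Y\in\{-1,1\}$ and regression function $m_S$. Its noise is bounded by $2$, so Assumption~\ref{ass:dgp} holds.

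Put $\varrho=(R^2/q)^{q/2}$. The coordinates of $X$ are independent given $F$. For good $S$, $l\in S$ and large $q$, Lemma~\ref{lem:hidden} therefore gives
\begin{equation}
\label{eq:hidden}
|\EE[m_S|F,X_{[d]\setminus\{l\}}]|\le\varrho,\qquad|m_S-m_S^\circ|\le\varrho,\qquad\EE\,\mathrm{Var}(m_S|F)\ge c_2q^{-\beta}.
\end{equation}
Let $q$ be the largest even integer with $c_2q^{-\beta}>\varepsilon^2$. For $\varepsilon_0$ small, $q$ is large and of order $\varepsilon^{-2/\beta}$. For $c$ small, \eqref{eq:n_small} then implies $n\varrho\le1/(10s)$.

If $S$ is good and $\wh S\cap S=\emptyset$, then $\calL(\wh S)^2=\EE\,\mathrm{Var}(m_S|F)>\varepsilon^2$. Draw $S$ uniformly among the sets of size $s$, independently of $B$. We show that
\begin{equation}
\label{eq:lower_goal}
\PP(S\text{ is good and }\wh S\cap S\neq\emptyset)\le0.2.
\end{equation}
Then $\calL(\wh S)>\varepsilon$ with probability at least $0.7$ on average over $S$, and hence for some non-random $S$.

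\emph{Case (a).} Fix $B$ and a good $S$. For $l\in S$, let $E_l$ be the event that the rule accepts some $T$ with $T\cap S\ne\emptyset$ and $l\notin T$. Since $k<s$, the event $\{\wh S\cap S\neq\emptyset\}$ is the union of the $E_l$. The event $E_l$ does not involve the $l$-th covariate. The law of $(Y,F,X_{[d]\setminus\{l\}})$ under $\PP_S$ has density $1+Y\,\EE[m_S|F,X_{[d]\setminus\{l\}}]$ with respect to its law under $\PP_0$. By \eqref{eq:hidden}, the $n$-fold products of these laws are within $n\varrho$ in total variation. Hence
\[
\PP_S(\wh S\cap S\neq\emptyset)\le\sum_{l\in S}\{\PP_0(E_l)+n\varrho\}\le s\,\PP_0(\wh S\cap S\neq\emptyset)+0.1.
\]
Averaging over $S$ and $B$ bounds the left-hand side of \eqref{eq:lower_goal} by $s^2\EE_0|\wh S|/d+0.1$. This is at most $0.2$ if $c\le1/(10s^2)$.

\emph{Case (b).} We use the orthogonality argument of \citet{Blum1994}. Fix $B$ and the internal randomness of the algorithm. Consider the run in which every query $g$ is answered by $\EE_0g$, and let $\wh S_0$ be its output. For a query in this run, put $\bar g=\{g(1,\cdot)-g(-1,\cdot)\}/2$. Then $|\bar g|\le1$ and
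\[
\EE_Sg-\EE_0g=\EE[\bar g\,m_S].
\]
The functions $m_S^\circ$, over the sets of size $s$, are orthogonal and have norm at most one. By Bessel's inequality, at most $4n$ of them satisfy $|\EE[\bar g\,m_S^\circ]|>n^{-1/2}/2$. Also $\varrho\le n^{-1/2}/2$. By \eqref{eq:hidden}, every answer in this run is therefore admissible for all good $S$, with at most $4nd^k\le4d^{2k}$ exceptions. For $d\ge d_0$, the exceptions form a fraction at most $0.1$ of the $\binom{d}{2k+1}$ sets. Answer $\EE_0g$ whenever it is admissible. For every good, non-exceptional $S$, the output is then $\wh S_0$. This set meets a fraction at most $sc\le0.1$ of the sets $S$, which proves \eqref{eq:lower_goal}.

Finally, if $B=0$, then every $S$ is good and $\EE[\chi(X_j)|F]=0$. Both arguments apply with $\varrho=0$ and with the value of $q$ that corresponds to $\varepsilon_0$. Condition \eqref{eq:n_small} is then not needed. \qed

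\end{document}
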